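# A SHORT PROOF OF QUADRATIC CONVERGENCE FOR INVERSE EIGENVALUE PROBLEMS WITH BOUNDED INVERSE JACOBIANS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The subject of this note is the following problem. Real symmetric $n\times n$ matrices $A_1,\ldots,A_n$ and numbers $\lambda_1^*\le\cdots\le\lambda_n^*$ are prescribed, and we seek $c\in\mathbb R^n$ for which these numbers form the spectrum of

$$A(c)=c_1A_1+\cdots+c_nA_n. \tag{1.1}$$

When some of the $\lambda_i^*$ coincide, the eigenvalues of $A(c)$ need not be differentiable at a solution $c^*$. The main theorem of Nocedal and Overton (1983, Theorem 2) asserts that Newton's method nevertheless converges quadratically, under a nonsingularity hypothesis. Their proof uses Rellich's theorem along each line through $c^*$, together with a formula for the second derivatives of the eigenvalues.

Friedland, Nocedal and Overton (1987) gave another analysis of the multiple eigenvalue case. Sun and Sun (2002) obtained quadratic convergence by proving that eigenvalues are strongly semismooth. The shortest earlier argument known to us, which we recall from this line of work, has two stages. One first proves that the eigenvectors of $A(c)$ lie within $O(\|c-c^*\|)$ of suitably chosen eigenvectors of $A(c^*)$. One then uses orthogonality to cancel the first order term in the error.

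The proof given here compares no eigenvectors and takes no derivatives. It reduces the error estimate to the scalar inequality $|\mu|\le\mu^2/\delta$, which holds when $\mu=0$ or $|\mu|\ge\delta$. The whole argument is in Section 3. It assumes only that the inverse Jacobians at the iterates are bounded, and it gives explicit constants.

Section 4 deduces the theorem of Nocedal and Overton. Its statement needs one clarification. The hypothesis is phrased in terms of analytic eigenvectors along lines, which are not unique, and the last step of the original proof uses continuity uniformly over all lines. We prove the theorem both when the hypothesis holds for one choice of eigenvectors having this uniformity and when it holds for every choice. If it is assumed for just one choice, without uniformity, the statement is false. Section 5 gives a counterexample, which is not needed for the proof.

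## 2. Formulation of the Numerical Method

We use the Euclidean norm for vectors and the spectral norm for matrices. Write $\lambda_1(c)\le\cdots\le\lambda_n(c)$ for the eigenvalues of $A(c)$, and let $q_1(c),\ldots,q_n(c)$ be any corresponding orthonormal eigenvectors. Put

$$f_i(c)=\lambda_i(c)-\lambda_i^*,\qquad J_{ij}(c)=q_i(c)^TA_jq_i(c). \tag{2.1}$$

Where the eigenvalues are distinct, $J(c)$ is the Jacobian of $f$. We need only the identity

$$(J(c)x)_i=q_i(c)^TA(x)\,q_i(c), \tag{2.2}$$

which is immediate from (2.1). We keep the name that Nocedal and Overton give to Newton's iteration.

**Method I.** Starting from $c^0$, determine $c^{k+1}$ for $k=0,1,2,\ldots$ from

$$J(c^k)(c^{k+1}-c^k)=-f(c^k). \tag{2.3}$$

Throughout, $c^*$ is a solution of $f(c^*)=0$. Let $\delta$ be the smallest positive difference between two of the $\lambda_i^*$; if they are all equal, take any $\delta>0$. Set

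$$L=\max_{\|x\|=1}\|A(x)\|,\qquad K=4\sqrt n\,L^2/\delta .$$

Apart from the spectral theorem, the proof uses one classical fact, the inequality of Weyl (1912): if $X$ and $Y$ are real symmetric, their $i$-th smallest eigenvalues differ by at most $\|X-Y\|$.

## 3. Quadratic Convergence of Method I when the Inverse Jacobians are Bounded

Up to the value of the constant, the next estimate is the one expressed by the strong semismoothness theorem of Sun and Sun (2002). We prove it by bounding a Rayleigh quotient by a squared residual divided by a gap, an idea that goes back to Temple (1928) and Kato (1949).

**Lemma 1.** For every $c\in\mathbb R^n$,

$$\|f(c)-J(c)(c-c^*)\|\le K\|c-c^*\|^2. \tag{3.1}$$

**Proof:** Fix $i$ and put $q=q_i(c)$, $E=A(c)-A(c^*)$ and $M=A(c^*)-\lambda_i^*I$. The equation $A(c)q=\lambda_i(c)q$ reads

$$Mq=f_i(c)\,q-Eq.$$

Multiplying by $q^T$ and using (2.2), we see that $q^TMq$ is the $i$-th component of $f(c)-J(c)(c-c^*)$. Taking norms instead gives $\|Mq\|\le2\|E\|$, because $|f_i(c)|\le\|E\|$ by Weyl's inequality.

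Each eigenvalue $\mu_j=\lambda_j^*-\lambda_i^*$ of $M$ is zero or has modulus at least $\delta$, so $|\mu_j|\le\mu_j^2/\delta$. If $\xi_j$ are the coordinates of $q$ in a corresponding orthonormal eigenbasis of $M$, then

$$|q^TMq|\le\sum_j|\mu_j|\,\xi_j^2\le\frac1\delta\sum_j\mu_j^2\,\xi_j^2=\frac{\|Mq\|^2}{\delta}\le\frac{4\|E\|^2}{\delta}.$$

Since $\|E\|\le L\|c-c^*\|$, this proves (3.1). □

**Theorem 1.** Let $\nu,\rho>0$ satisfy $K\nu\rho\le\frac12$, and let $\|c^0-c^*\|\le\rho$. Suppose that $J(c^k)$ is nonsingular, with $\|J(c^k)^{-1}\|\le\nu$, at each iterate that lies within $\rho$ of $c^*$. Then $c^k\to c^*$, and for all $k$

$$\|c^{k+1}-c^*\|\le K\nu\,\|c^k-c^*\|^2. \tag{3.2}$$

**Proof:** By (2.3),

$$J(c^k)(c^{k+1}-c^*)=J(c^k)(c^k-c^*)-f(c^k).$$

If $\|c^k-c^*\|\le\rho$, Lemma 1 gives (3.2), and hence $\|c^{k+1}-c^*\|\le\frac12\|c^k-c^*\|$. The result follows by induction. □

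No restriction has been placed on multiplicities, either at $c^*$ or at the iterates. Both proofs also apply when a constant symmetric matrix is added to (1.1), since it cancels from $E$. To our recollection, the idea of placing the hypothesis directly on the iterates is that of Friedland, Nocedal and Overton (1987).

## 4. Quadratic Convergence of Method I under a Hypothesis on Lines

For a unit vector $u$, let $v_{u,1}(\alpha),\ldots,v_{u,n}(\alpha)$ be orthonormal eigenvectors of $A(c^*+\alpha u)$ that are analytic near $\alpha=0$. Such vectors exist by Rellich (1953); in this section they serve only to express the hypothesis. Let $J_u(\alpha)$ have entries $v_{u,i}(\alpha)^TA_jv_{u,i}(\alpha)$. The hypothesis of Nocedal and Overton is that every $J_u(0)$ is nonsingular and

$$\nu_0=\sup_{\|u\|=1}\|J_u(0)^{-1}\|<\infty. \tag{4.1}$$

They use it only to bound $J(c^k)^{-1}$, by appealing to the continuity of $J_u(\alpha)$. Since the direction $u$ changes with $k$, this appeal calls for uniformity in $u$. That is alternative (a) below.

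**Theorem 2** (Nocedal and Overton). Let $A(c^*)$ have multiple eigenvalues. Assume that (4.1) holds either

(a) for a choice of the eigenvectors, defined on a common interval about $\alpha=0$, such that $J_u(\alpha)\to J_u(0)$ uniformly in $u$ as $\alpha\to0$; or

(b) for every choice of the eigenvectors.

Then there are $\rho>0$ and $C$ with the following property. If $\|c^0-c^*\|\le\rho$, and if at every iterate $A(c^k)$ has distinct eigenvalues and $J(c^k)$ is nonsingular, then $c^k\to c^*$ and

$$\|c^{k+1}-c^*\|\le C\|c^k-c^*\|^2\qquad\text{for all }k.$$

**Proof:** By Theorem 1 it suffices to bound $J(c^k)^{-1}$ uniformly for iterates near $c^*$.

(a) Write $c^k=c^*+\beta u$ with $\|u\|=1$. Because the eigenvalues of $A(c^k)$ are distinct, $J(c^k)$ equals $J_u(\beta)$ up to the order of its rows. For $\beta$ below a threshold independent of $u$ we have $\|J_u(\beta)-J_u(0)\|\le1/(2\nu_0)$, and therefore $\|J(c^k)^{-1}\|\le2\nu_0$.

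(b) If $c^*=0$, then $f(c)=J(c)c$ by (2.2), and a single step reaches $c^*$. Otherwise take $u=c^*/\|c^*\|$. Then $A(c^*+\alpha u)$ is a multiple of $A(c^*)$, so any orthonormal eigenbasis of $A(c^*)$, held constant, is an admissible choice. Thus $J(c^*)$ is nonsingular for every eigenbasis.

Suppose that the smallest singular value of $J(c)$ tended to zero along a sequence $c\to c^*$. A subsequence of the eigenbases would converge to an eigenbasis of $A(c^*)$ with $J(c^*)$ singular, a contradiction. □

Alternative (b) is included for completeness only, since it cannot be met when $c^*\ne0$ and an eigenvalue is multiple. Rotating two eigenvectors of that eigenvalue through a right angle interchanges two rows of $J(c^*)$, so the determinant vanishes somewhere on the way. The substance of the result lies in (a) and, more generally, in Theorem 1.

## 5. Examples

The first example shows that (a) can hold. The second shows that its uniformity cannot simply be dropped.

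**Example 1.** (Direct sums) Take two problems of the form (1.1) in separate parameters, each with distinct eigenvalues and a nonsingular Jacobian at its solution. Suppose that their prescribed spectra have a point in common. Their direct sum then has a double eigenvalue at $c^*$. The eigenvectors of the two blocks are analytic in $c$ near $c^*$, and with this choice (a) holds.

**Example 2.** (Failure of convergence) Let $n=4$ and $c=(s,t,z,w)$, and put

$$A(c)=\begin{bmatrix}B&0\\0&w\end{bmatrix},\qquad B=\begin{bmatrix}s-t&0&2\eta s\\0&s+t&\eta s\\2\eta s&\eta s&z\end{bmatrix},$$

$$c^*=(0,0,2,1),\qquad\lambda^*=(0,0,1,2).$$

The small constant $\eta>0$ is fixed in (ii). We show that (4.1) holds for one choice of eigenvectors. We then find starting points arbitrarily near $c^*$ for which every $A(c^k)$ has distinct eigenvalues and every $J(c^k)$ is nonsingular, but $c^k\not\to c^*$.

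Write $g=\eta(2,1)^T$ and $D=\operatorname{diag}(-1,1)$. By (2.2), the step (2.3) is equivalent to

$$q_i(c^k)^TA(c^{k+1})\,q_i(c^k)=\lambda_i^*,\qquad i=1,\ldots,4. \tag{5.1}$$

When $A(c^k)$ has distinct eigenvalues, this system splits. If $w^k$ is the $i$-th eigenvalue, then $w^{k+1}=\lambda_i^*$. The remaining equations form a $3\times3$ system for $(s,t,z)$. Its matrix $\hat J$ has one row

$$\big(\|v\|^2+2\zeta g^Tv,\ \ v^TDv,\ \ \zeta^2\big) \tag{5.2}$$

for each of the three unit eigenvectors $(v,\zeta)\in\mathbb R^2\times\mathbb R$ of $B$. The matrix $J$ is nonsingular exactly when $\hat J$ is.

*(i) Condition (4.1) holds.* Let $u=(u_s,u_t,u_z,u_w)$. At $\alpha=0$ the simple eigenvalues have eigenvectors $e_3$ and $e_4$, and the other two eigenvectors lie in the span of $e_1,e_2$.

If $u_t\ne0$, differentiate the eigenvalue equation at $\alpha=0$. Its first two rows show that these two vectors are eigenvectors of $u_sI+u_tD$, so they are $\pm e_1$ and $\pm e_2$.

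If $u_t=0$, then $(1,-2,0,0)^T/\sqrt5$ is an eigenvector along the whole line. We choose it, and complete the basis analytically in its orthogonal complement.

In both cases the rows of $J_u(0)$ are, in some order, $(1,\pm\kappa,0,0)$, $e_3^T$ and $e_4^T$, where $\kappa=1$ or $\kappa=3/5$. This gives (4.1).

*(ii) A set that the iterates cannot leave.* Let $\Omega$ be the compact neighborhood of $p=(\frac12,\frac12,2)$ defined by

$$|s-t|\le\tfrac14,\qquad|s+t-1|\le\tfrac14,\qquad|z-2|\le\tfrac14.$$

On $\Omega$ we have $s,t\ge\frac14$. Let $N$ be the Newton map for $B$ alone, with prescribed spectrum $(0,1,2)$.

If $\eta=0$, then throughout $\Omega$ the eigenvalues $\mu_1<\mu_2<\mu_3$ of $B$ are distinct, $\mu_2>0$, and $\hat J$ is nonsingular; moreover $N\equiv p$. By continuity and compactness we may fix $\eta>0$ so small that the first three properties persist and $N(\Omega)\subset\Omega$. Define

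$$T=\{c:\ (s,t,z)\in\Omega,\ w=0,\ \mu_1<0\}.$$

At a point of $T$ the eigenvalues $\mu_1<w<\mu_2<\mu_3$ are distinct and $J$ is nonsingular. The next iterate is $(s',t',z',0)$, where $(s',t',z')=N(s,t,z)$. To see that it lies in $T$, we must show that its block $B'$ has a negative eigenvalue.

Suppose it does not, and let $By=\mu_1y$ with $\|y\|=1$. By (5.1) we have $y^TB'y=0$, and so $B'y=0$.

The vector $y$ has no zero component. Indeed, if $y_3=0$, the first two rows of $By=\mu_1y$ force $y_1y_2=0$ because $t\ne0$, and the third row then gives $y=0$. Hence $y_3\ne0$, and the first two rows give $y_1,y_2\ne0$.

Now $s'B-sB'$ is diagonal and maps $y$ to $s'\mu_1y$. Its first two diagonal entries therefore both equal $s'\mu_1<0$. This is impossible, since their sum is zero. Thus Method I maps $T$ into itself.

*(iii) Points that are mapped into $T$.* At $\hat c=(0,\frac32,2,1)$ we have $A(\hat c)=\operatorname{diag}(-\frac32,\frac32,2,1)$. The eigenvalues are distinct, $J$ is nonsingular, and (5.1) gives the next iterate $(p,0)$. The block $B$ at $p$ has a negative eigenvalue, since $B_{11}=0$ and $B_{13}\ne0$.

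At all points near $\hat c$, the entry $w$ is still the second eigenvalue, so its next value is exactly $0$. By continuity, every point sufficiently near $\hat c$ has distinct eigenvalues and nonsingular $J$, and is mapped into $T$.

*(iv) A first step that lands near $\hat c$.* Take $c^0=(\varepsilon,\tau\varepsilon^2,2,1)$ and let $\varepsilon\downarrow0$. All estimates below are uniform for bounded $\tau$.

The eigenvalues of $B$ satisfy $\mu_1,\mu_2=O(\varepsilon)$ and $\mu_3\to2$. Let $(v_i,\zeta_i)$ be corresponding orthonormal eigenvectors. For $i=1,2$ the eigenvalue equation gives

$$\zeta_i=-\frac{\varepsilon\,g^Tv_i}{2-\mu_i},\qquad\Big(\tau D-\frac{gg^T}{2-\mu_i}\Big)v_i=\frac{\mu_i-\varepsilon}{\varepsilon^2}\,v_i.$$

The matrix $H=\tau D-\frac12gg^T$ has off-diagonal entry $-\eta^2$. It therefore has distinct eigenvalues $\theta_1<\theta_2$, with unit eigenvectors $h_1,h_2$. Since $v_1,v_2$ are orthonormal up to $O(\varepsilon^2)$, it follows that $v_i\to h_i$, up to sign, and $(\mu_i-\varepsilon)/\varepsilon^2\to\theta_i$. In particular $A(c^0)$ has distinct eigenvalues for small $\varepsilon$, and $w^0=1$ is the third of them.

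Put $\gamma(\tau)=h_1^TDh_1=-h_2^TDh_2$. Then

$$(\theta_1-\theta_2)\gamma=\operatorname{tr}(DH)=2\tau+\tfrac32\eta^2,$$

so $\gamma$ changes sign at $\tau_0=-\frac34\eta^2$. At $\tau_0$ we have $h_1=(1,1)^T/\sqrt2$ and $h_2=(1,-1)^T/\sqrt2$. We may therefore fix a closed interval $S$ centered at $\tau_0$ on which $(g^Th_1)^2>(g^Th_2)^2$.

By (5.1) and (5.2), the equations for the first step are

$$\hat J\begin{bmatrix}s^1\\t^1\\z^1-2\end{bmatrix}=-r,\qquad\hat J=\begin{bmatrix}1&\gamma&0\\1&-\gamma&0\\0&0&1\end{bmatrix}+o(1), \tag{5.3}$$

where

$$r_i=2\zeta_i^2=\tfrac12\varepsilon^2(g^Th_i)^2+o(\varepsilon^2)\quad(i=1,2),\qquad r_3=2\zeta_3^2-2=-r_1-r_2.$$

Let $\Delta=\det\hat J$, and let $\Delta_2$ be the same determinant with its second column replaced by $-r$. Both are continuous in $\tau$, and

$$\Delta=-2\gamma+o(1),\qquad\Delta_2=r_1-r_2+o(\varepsilon^2).$$

For small $\varepsilon$, therefore, $\Delta_2>0$ on $S$, while $\Delta_2-\frac32\Delta=3\gamma+o(1)$ has opposite signs at the two ends of $S$. Choose $\tau\in S$ with $\Delta_2=\frac32\Delta$. Then $\Delta\ne0$, so $J(c^0)$ is nonsingular, and Cramer's rule gives $t^1=\frac32$.

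With this value of $t^1$, the sum of the first two equations of (5.3), together with the third, gives $s^1\to0$ and $z^1\to2$. Also $w^1=\lambda_3^*=1$. Thus $c^0\to c^*$ while $c^1\to\hat c$.

By (iii) and (ii), for small $\varepsilon$ all the iterates have distinct eigenvalues and nonsingular Jacobians, and $c^k\in T$ for $k\ge2$. For these $k$ we have $w^k=0$, and hence $\|c^k-c^*\|\ge1$. □
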